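# A Short Regret Analysis for Budgeted Multi-armed Bandits with Multiple Plays

Claude

*Autonomous unpublished manuscript*

## Abstract

In a multi-play budgeted bandit, a player chooses $L$ of $K$ arms per round, collecting random rewards and paying random costs until a budget $B$ is spent. Xia, Qin, Ma, Yu and Liu bounded the regret of their multiple ratio confidence bound (MRCB) policy for every exploration parameter $\kappa>0$. We give a short proof of their theorem, with all of its constants. The proof charges a round to the pulled arm that is most overestimated, and then counts how often one arm can be overestimated by a given amount. It needs no auxiliary counters, sampling thresholds or union bound over sets of arms, and the only result it quotes is the Hoeffding–Azuma inequality. It also gives a sharper bound: the factor $(\sqrt\kappa+1)^2$ in front of $\ln B$ becomes $\kappa+o(1)$, and an additive term involving $\ln K$ disappears.

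## 1 Introduction

Budgeted multi-armed bandits describe sequential decisions in which every action consumes a resource. They have been analyzed with fixed costs [Tran-Thanh *et al.*, 2012] and with random costs [Ding *et al.*, 2013]. [Xia *et al.*, 2016] allowed several pulls per round, which gives the *multi-play budgeted multi-armed bandit* (MP-BMAB) problem. Their main result (Theorem 3 of that paper) bounds the regret of the MRCB policy.

The main difficulty is that the player chooses among $\binom KL$ sets of arms, while the bound is a sum over only $K$ arms. The original proof sorts the sets containing each arm by their gaps and gives each set a sampling threshold. It then imports a counter argument from [Chen *et al.*, 2013] and takes a union bound over sets, rounds and sample sizes.

Among later works, [Zhou and Tomlin, 2018] used such counters for a different policy. [Wang and Chen, 2017] introduced *reverse amortization* for semi-bandits without a budget, and [Perrault *et al.*, 2019; 2020] extended that analysis to budgeted problems. These are the closest alternatives that we know. They take the exploration constant large enough for the failure probabilities of the confidence intervals to be summable, and they do not state the MRCB bound. Moreover, the usual step of bounding an error by twice the confidence radius produces a factor $4\kappa$, which exceeds $(\sqrt\kappa+1)^2$ when $\kappa>1$.

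This paper has two parts.

**Theoretical Analysis:** We charge a round to the arm with the largest *realized overestimate*, instead of the arm with the smallest counter. The sets of arms then disappear through one deterministic inequality, Eqn. (9), and what remains concerns the i.i.d. samples of a single arm. The simplification comes mainly from this reduction. The estimates around it are known in substance and are proved here in full:

- Step 1 shortens the Wald-type argument of [Xia *et al.*, 2016].
- Step 3-1 is their peeling argument (see also [Bubeck, 2010]).
- Step 3-2 is a version of Lemma 8.2 of [Lattimore and Szepesvári, 2020].
- The final integral over gaps also appears in the bound of [Chen *et al.*, 2013].

**Special Cases:** We specialize the result to $L=1$. For large $L$, we combine our count with reverse amortization to replace the factor $L^2$ by $4L$.

## 2 The Problem

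Each arm $i\in[K]=\{1,\dots,K\}$ has an i.i.d. sequence of reward–cost pairs $(r_{i,n},c_{i,n})\in[0,1]^2$, $n\ge1$, with means $\mu_i^r,\mu_i^c\in(0,1)$. Its $n$-th pull reveals its $n$-th pair. Different arms are independent, but a reward may depend on the accompanying cost. Let $\bar r_{i,n}$ and $\bar c_{i,n}$ be the averages of the first $n$ rewards and costs.

A *super arm* is a set of $L$ arms. We assume $L<K$, since otherwise there is no choice and no regret. At round $t$ a policy uses its past observations to select a super arm $I_t$, and it observes the pair of each arm in $I_t$. Let $r(t)$ and $c(t)$ be the total reward and cost of that round, and let $C_t=\sum_{s\le t}c(s)$. Given a budget $B>0$, define

$$R=\mathbb E\sum_{t\ge1}r(t)\,\mathbb I\{C_t\le B\},\qquad \text{Regret}=R^*-R, \tag{1}$$

where $R^*$ is the supremum of $R$ over all policies, including those that know the distributions. We let every policy keep running after the budget is spent, which does not affect (1).

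## 3 Pulling Policy

We recall MRCB from [Xia *et al.*, 2016]. In the *initial* rounds $t\le t_0=\lceil K/L\rceil$, it pulls arms $(t-1)L+1,\dots,tL$, taken modulo $K$. Note that $t_0\ge2$.

For $t>t_0$, let $n=n_i(t)\in[1,t-1]$ be the number of pulls of arm $i$ before round $t$, and set

$$\tilde\mu_i^r(t)=\min\Big\{\bar r_{i,n}+\sqrt{\tfrac{\kappa\ln(t-1)}{n}},\,1\Big\},\qquad \tilde\mu_i^c(t)=\max\Big\{\bar c_{i,n}-\sqrt{\tfrac{\kappa\ln(t-1)}{n}},\,0\Big\}. \tag{2}$$

MRCB pulls a super arm $I$ with the largest *index* $\sum_{i\in I}\tilde\mu_i^r(t)\big/\sum_{i\in I}\tilde\mu_i^c(t)$. The index is $+\infty$ if its denominator is zero, and ties are broken arbitrarily.

## 4 Theoretical Analysis

We use the following notation.

1. $I_*$ maximizes $\sum_{i\in I}\mu_i^r/\sum_{i\in I}\mu_i^c$, and $\varrho$ is the maximum value.
2. The *gap* of $I$ is $\Delta^I=\sum_{i\in I}(\varrho\mu_i^c-\mu_i^r)\ge0$. We write $\Delta_t=\Delta^{I_t}$ and $\Delta_{\max}=\max_I\Delta^I$.
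3. $\mathcal B$ is the set of arms that lie in some super arm of positive gap. For $i\in\mathcal B$, $\Delta^i_{\min}$ and $\Delta^i_{\max}$ are the smallest and largest positive gaps of super arms containing $i$.
4. $G=\sum_{i\in\mathcal B}(2/\Delta^i_{\min}-1/\Delta^i_{\max})$ and $D=\sum_{i\in\mathcal B}\Delta^i_{\max}$.
5. $\mu=\min_i\mu_i^c$, $\;T=\lfloor 2B/(L\mu)\rfloor$, and $\mathcal X=\frac{B}{L\mu}e^{-B\mu/2}$.
6. $\zeta_\kappa(T)=\sum_{s=1}^T(\log_2s+1)s^{-\kappa}$.

In [Xia *et al.*, 2016], $\varrho$, $T$ and $\mathcal X$ are written $\varrho_L^*$, $\mathcal T_L(B)$ and $\mathcal X_L(B)$. Their main text specifies $\mathcal X_L(B)$ up to a constant. Their explicit version, Eqn. (36), is at least $(T+1)e^{-B\mu/2}\ge\mathcal X$, so the theorem below covers both readings. As in their statement, $T\ge1$ is needed for $\ln T$ to be defined.

**Theorem 1** *Let $\kappa>0$ and $T\ge1$. Put $A=(1+\varrho)^2\big(\sqrt{\kappa\ln T}+1/\sqrt2\big)^2$ if $T\ge2$, and $A=0$ if $T=1$. Then MRCB satisfies*

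$$\text{Regret}\le L^2AG+2L\Delta_{\max}\zeta_\kappa(T)+D+2L\varrho+\varrho Be^{-B\mu}. \tag{3}$$

*In particular, Theorem 3 of [Xia et al., 2016] holds:*

$$\text{Regret}\le\varphi_\iota\ln T+\varphi_s\zeta_\kappa(T)+\varphi_0, \tag{4}$$

*where $\varphi_\iota=(1+\varrho)^2L^2(\sqrt\kappa+1)^2G$, $\;\varphi_s=2LD$, and $\varphi_0=\frac12(L-1)\varphi_\iota\ln K+\varphi_s+L\varrho\mathcal X+2L\varrho+2D$.*

Bound (3) implies (4) term by term. Indeed, $\ln2>1/2$ gives $L^2AG\le\varphi_\iota\ln T$, and we have $\Delta_{\max}\le D$ and $Be^{-B\mu}\le L\mathcal X$. To prove (3) we use one standard inequality.

**Fact 1 ([Hoeffding, 1963; Azuma, 1967]; see [Cesa-Bianchi and Lugosi, 2006, Appendix A.1])** *Let $X_1,\dots,X_m$ be adapted to a filtration $(\mathcal F_j)$ and take values in a fixed interval of length $\ell$. Let $S_n=\sum_{j\le n}(X_j-\mathbb E[X_j\mid\mathcal F_{j-1}])$. For every $x\ge0$,*

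$$\mathbb P\{\max_{n\le m}S_n\ge x\}\le e^{-2x^2/(m\ell^2)},$$

*and the same holds for $-S_n$.*

*Proof of Theorem 1.*

∘ *Step 1: From the regret to the gaps.* We show that

$$\text{Regret}\le\mathbb E\sum_{t=1}^{T+1}\Delta_t+2L\varrho+\varrho Be^{-B\mu}. \tag{5}$$

Under any policy, given the past and $I_t$, the mean of $r(t)-\varrho c(t)$ is $-\Delta_t$. Hence, for every real $b$,

$$\mathbb E\big[r(t)\,\mathbb I\{C_{t-1}\le b\}\big]=\mathbb E\big[(\varrho c(t)-\Delta_t)\,\mathbb I\{C_{t-1}\le b\}\big]. \tag{6}$$

Take $b=B$. The rounds with $C_{t-1}\le B$ include all rounds counted in (1), and they cost at most $B+L$ in total. Dropping $\Delta_t\ge0$ and summing over $t$ by monotone convergence gives $R^*\le\varrho(B+L)$.

Now take $b=B-L$ for MRCB. The rounds $t\le T+1$ with $C_{t-1}\le B-L$ are all counted in (1). Their total cost is at least $\min\{C_{T+1},B-L\}\ge B-L-B\,\mathbb I\{C_{T+1}<B\}$. Summing (6) over $t\le T+1$ gives

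$$R\ge\varrho(B-L)-\varrho B\,\mathbb P\{C_{T+1}<B\}-\mathbb E\sum_{t=1}^{T+1}\Delta_t.$$

Finally, $C_{T+1}$ is a sum of $m=(T+1)L$ costs in $[0,1]$. When they are revealed one at a time, each has conditional mean at least $\mu$. Since $m\mu>2B$, Fact 1 with $x=m\mu/2$ gives $\mathbb P\{C_{T+1}<B\}\le e^{-m\mu^2/2}\le e^{-B\mu}$. This proves (5).

∘ *Step 2: From the gaps to single arms.* This step is deterministic. The initial rounds have distinct first arms $(t-1)L+1\le K$, so their gaps sum to at most $D$. If $T=1$, these include all rounds in (5), and we are done. Assume from now on that $T\ge2$.

Call a round $t\in(t_0,T+1]$ *optimistic* if $\tilde\mu_i^r(t)\ge\mu_i^r$ and $\tilde\mu_i^c(t)\le\mu_i^c$ for all $i\in I_*$, and *pessimistic* otherwise. Put $a=\sqrt{\kappa\ln T}$. Define the *overestimate* of arm $i$ after $n$ samples, and the number of times it reaches a level $y>0$, by

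$$Y_{i,n}=(\bar r_{i,n}-\mu_i^r)-\varrho(\bar c_{i,n}-\mu_i^c)+\frac{(1+\varrho)a}{\sqrt n},\qquad N_i(y)=\#\{n\ge1:Y_{i,n}\ge y\}. \tag{7}$$

In an optimistic round the index of $I_*$ is at least $\varrho$, and hence so is the index of $I_t$. Thus $\sum_{i\in I_t}(\tilde\mu_i^r(t)-\varrho\tilde\mu_i^c(t))\ge0$, including when the index is infinite. Adding $\Delta_t$ to both sides and using (2), we get

$$\Delta_t\le\sum_{i\in I_t}\Big[(\tilde\mu_i^r(t)-\mu_i^r)-\varrho(\tilde\mu_i^c(t)-\mu_i^c)\Big]\le\sum_{i\in I_t}Y_{i,n_i(t)}. \tag{8}$$

*Charge* each optimistic round with $\Delta_t>0$ to an arm $i\in I_t$ with the largest $Y_{i,n_i(t)}$. Then $i\in\mathcal B$, $\;\Delta^i_{\min}\le\Delta_t\le\Delta^i_{\max}$, and $Y_{i,n_i(t)}\ge\Delta_t/L$.

Different rounds charged to $i$ have different values of $n_i(t)$, because each of them pulls $i$. So at most $N_i(\max\{x,\Delta^i_{\min}\}/L)$ of them have gap at least $x$. Writing $\Delta_t=\int_0^{\Delta^i_{\max}}\mathbb I\{\Delta_t\ge x\}\,dx$, we obtain

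$$\sum_{t\text{ charged to }i}\Delta_t\le\int_0^{\Delta^i_{\max}}N_i\Big(\frac{\max\{x,\Delta^i_{\min}\}}{L}\Big)\,dx. \tag{9}$$

∘ *Step 3: Take expectations.*

*Step 3-1: Pessimistic rounds.* Suppose round $s+1$ is pessimistic. The truncations in (2) cannot be the cause, since the means lie in $[0,1]$. Therefore one of the $2L$ centered random walks $\sum_{j\le n}(\mu_i^r-r_{i,j})$ and $\sum_{j\le n}(c_{i,j}-\mu_i^c)$, $i\in I_*$, exceeds $\sqrt{\kappa n\ln s}$ at some $n\le s$.

If $2^h\le n<2^{h+1}$, that walk exceeds $\sqrt{\kappa2^h\ln s}$ within $2^{h+1}$ steps. For a fixed walk and a fixed $h$, Fact 1 bounds the probability of this by $s^{-\kappa}$. There are at most $\log_2s+1$ values of $h$. Summing over the walks, over $h$ and over $s\le T$ gives

$$\mathbb E\sum_{t\text{ pessimistic}}\Delta_t\le2L\Delta_{\max}\zeta_\kappa(T). \tag{10}$$

*Step 3-2: Optimistic rounds.* Write $z_+=\max\{z,0\}$ and $\varepsilon=y/(1+\varrho)$. The variables $r_{i,j}-\varrho c_{i,j}$, $j\ge1$, are i.i.d. in $[-\varrho,1]$, so Fact 1 gives $\mathbb P\{Y_{i,n}\ge y\}\le e^{-2(\varepsilon\sqrt n-a)_+^2}$. This bound is nonincreasing in $n$. Comparing its sum with an integral and substituting $v=\varepsilon\sqrt n$,

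$$\mathbb E N_i(y)\le\frac1{\varepsilon^2}\int_0^\infty2v\,e^{-2(v-a)_+^2}\,dv=\frac{a^2+a\sqrt{\pi/2}+1/2}{\varepsilon^2}\le\frac{A}{y^2}. \tag{11}$$

By (9) and (11),

$$\mathbb E\sum_{t\text{ optimistic}}\Delta_t\le\sum_{i\in\mathcal B}\int_0^{\Delta^i_{\max}}\frac{L^2A\,dx}{\max\{x,\Delta^i_{\min}\}^2}=L^2AG. \tag{12}$$

Inserting (10), (12) and the initial contribution $D$ into (5) proves (3). $\square$

Table 1 compares the two proofs.

**Table 1.** What each proof uses.

| Task | [Xia *et al.*, 2016] | This paper |
|---|---|---|
| Remove the random horizon | A series of tail bounds over all rounds after $T$ | One tail bound |
| Handle the ratio | The $\delta$-gap, with separate reward and cost events | Inequality (8) |
| Pass from super arms to arms | Counters, sorted gaps, thresholds $f_{i,j}$, and two equations quoted from [Chen *et al.*, 2013] | Inequality (9) |
| Control overestimation | A union bound over super arms, their members, rounds and sample sizes | The single sum (11) |
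| Control underestimation | Peeling | The same |

## 5 Special Cases

The two consequences below are not needed for Theorem 1.

### 5.1 One Play per Round

For $L=1$, both $\Delta^i_{\min}$ and $\Delta^i_{\max}$ equal $\Delta^i=\varrho\mu_i^c-\mu_i^r$, and (3) reads as follows.

**Corollary 2** *For $L=1$, MRCB satisfies*

$$\text{Regret}\le\sum_{i\in\mathcal B}\Big(\frac A{\Delta^i}+\Delta^i\Big)+2\Delta_{\max}\zeta_\kappa(T)+2\varrho+\varrho Be^{-B\mu}.$$

This implies Corollary 6 of [Xia *et al.*, 2016]. For $\kappa>1$ the sum $\zeta_\kappa(T)$ stays bounded, so the asymptotic coefficient of $\ln B$ in this bound is $\kappa(1+\varrho)^2\sum_{i\in\mathcal B}1/\Delta^i$.

### 5.2 Many Plays per Round

Step 2 gives the whole gap of a round to one arm. Sharing it among the pulled arms, by the reverse amortization of [Wang and Chen, 2017], improves the dependence on $L$.

**Corollary 3** *Bound (3) remains true with $L^2AG$ replaced by $4LA\sum_{i\in\mathcal B}1/\Delta^i_{\min}$.*

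The proof is in Appendix A. Since $G\ge\sum_{i\in\mathcal B}1/\Delta^i_{\min}$, this is at least as strong as (3) when $L\ge4$. Without a budget, linear dependence on $L$ is due to [Kveton *et al.*, 2015].

## 6 Conclusion and Future Work

The regret bound of MRCB follows from a deterministic charging inequality and three applications of the Hoeffding–Azuma inequality. The proof covers every $\kappa>0$ and improves the original constants.

The charging argument never uses the fact that *every* set of $L$ arms is allowed. It would be interesting to know whether an equally short argument that uses this structure can remove the remaining factor $L$ in Corollary 3.

## Appendix

### A Proof of Corollary 3

Only (12) changes, and we may assume $T\ge2$. For $i\in\mathcal B$ put $y_i=\Delta^i_{\min}/(2L)$. In an optimistic round with $\Delta_t>0$, every $i\in I_t$ lies in $\mathcal B$ and satisfies $\Delta_t\ge\Delta^i_{\min}$. By (8),

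$$\Delta_t\le2\sum_{i\in I_t}Y_{i,n_i(t)}-\Delta_t\le2\sum_{i\in I_t}\big(Y_{i,n_i(t)}-y_i\big)_+.$$

Each pair $(i,n)$ occurs on the right in at most one round. Hence, by (11),

$$\mathbb E\sum_{t\text{ optimistic}}\Delta_t\le2\sum_{i\in\mathcal B}\mathbb E\sum_{n\ge1}(Y_{i,n}-y_i)_+=2\sum_{i\in\mathcal B}\int_{y_i}^\infty\mathbb EN_i(y)\,dy\le\sum_{i\in\mathcal B}\frac{4LA}{\Delta^i_{\min}}.\qquad\square$$
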